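\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}_{\mathcal{C}}}
\newcommand{\Proj}{\mathcal{P}_{\mathbb{X}}}
\newcommand{\Reg}{\textnormal{Net-Reg}}
\newcommand{\CCV}{\textnormal{Net-CCV}}
\newcommand{\bigO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{A Short Analysis of Distributed Constrained Online Nonconvex
Optimization with Compressed Communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the compressed primal--dual algorithm of Zhang et al.\ for
distributed online nonconvex optimization with time-varying constraints and graphs.
We give a short, self-contained proof of their main theorem over its whole parameter
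range. It includes the $\bigO(T^{\max\{1-\theta_1,\theta_1\}})$ network regret bound,
the $\bigO(T^{1-\theta_1/2})$ network cumulative constraint violation bound, and the
improvement of the latter to $\bigO(T^{1-\theta_1})$ under Slater's condition. Here
$T$ is the horizon and $\theta_1\in(0,1)$ is the stepsize exponent. The proof
telescopes two quantities: the sum of the distances between the agents, and the sum of
their squared distances to a feasible point. It needs no mixing theorem for products
of matrices, no estimate of squared consensus errors, and no case analysis.
\end{abstract}

\section{Introduction}
In distributed online optimization, a network of agents repeatedly makes decisions
before the local losses are known; see the monograph \cite{YPSbook}. Projected online
gradient descent \cite{Zinkevich} is the basic method. Since projecting onto
inequality constraints can be expensive, the authors of \cite{Mahdavi} enforce them
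only in the long run. The authors of \cite{YuanLamperski} control the stricter
cumulative violation, by taking the dual variable proportional to the current
violation and bounding the sum of squared violations. Distributed results are given in
\cite{YPS} for static constraints and in \cite{Yi2021} for time-varying ones. The
authors of \cite{Yi2023} show how Slater's condition reduces the cumulative violation.

For nonconvex losses, the authors of \cite{Lu} measure regret through the first-order
optimality condition. The authors of \cite{Zhang} combine such a metric with the
method of \cite{Yi2023} and with compressed communication. Their main theorem is the
subject of this paper. Related results have since been obtained for bandit feedback
\cite{ZhangBandit} and for bilevel problems \cite{Li}.

The proof in \cite{Zhang} follows the scheme of \cite{Yi2023}, and we know of no
simpler one in the literature. It imports a geometric convergence theorem for the
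products $W_t\cdots W_s$ of mixing matrices (see \cite{Nedic}) and unrolls the
iteration. It then estimates both the consensus errors and their squares, and carries
the squared lengths of the primal steps along in order to cancel them. This takes seven
lemmas, the last two of which contain eight estimates. Five ranges of the compression
exponent are then treated for the regret, and three for each violation bound.

This paper replaces that argument by two lemmas, both proved from first principles.
It makes the following contributions.
\begin{itemize}
\item We remove the mixing theorem. An averaging step lowers the sum of pairwise
distances in proportion to the total length of the links it uses, and the links of $B$
consecutive iterations connect all agents. These two facts bound the accumulated
disagreement (Lemma~\ref{lem:net}). The potential comes from load balancing, where its
decrease was proved for scalar loads averaged over a matching and combined with the
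triangle inequality along a path; see \cite{Dinitz} and
\cite[Lemmas~7 and~12]{Gilbert}. We extend the decrease, in one chain of inequalities,
to vectors, doubly stochastic matrices and perturbations. Sums of link lengths over
time are also studied in \cite{Rabani,Chazelle}.

\item We bound the disagreement by the local violations at the outset, and apply the
Cauchy--Schwarz inequality only to those violations. Squared consensus errors and
squared step lengths then need not be tracked. All three bounds follow from one descent
inequality (Lemma~\ref{lem:descent}). That inequality is the calculation of
\cite{Zinkevich}, with the squared violation used as in \cite{YuanLamperski,YPS} and
the Slater point used as in \cite{Yi2023}.

\item We argue on each sample path. The compressor and the decay exponents enter only
in the last step, so that all schedules in \cite{Zhang} are covered at once.
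\end{itemize}

Section~II states the problem, and Section~III states the algorithm and the theorems.
Section~IV explains a convention of the model by an example, and Section~V concludes.
The Appendix contains the complete proofs.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the
Euclidean norm or the induced matrix norm, and $\|\cdot\|_d$ is the $\ell_d$ norm.
Vector inequalities and the positive part $[\cdot]_+$ act on each component, and
$\mathbf 0$ and $\mathbf 1$ are the vectors of zeros and of ones. The Euclidean
projection onto a closed convex set $\X$ is $\Proj$; it is nonexpansive. Sums over
$i,j,k$ run over $[n]$.

\section{Problem Formulation}
We use the setting of \cite{Zhang}. At iteration $t$, agent $i\in[n]$ chooses
$x_{i,t}\in\X\subseteq\mathbb R^p$. It then learns a possibly nonconvex loss
$f_{i,t}:\X\to\mathbb R$ and a constraint function $g_{i,t}:\X\to\mathbb R^{m_i}$ with
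convex components. The agents communicate over a directed graph $([n],\mathcal E_t)$
with mixing matrix $W_t$, where $(j,i)\in\mathcal E_t$ means that $i$ hears $j$. Let
$f_t=\frac1n\sum_j f_{j,t}$, and let $g_t$ stack $g_{1,t},\dots,g_{n,t}$. The set
$\mathcal X_T=\{x\in\X: g_t(x)\le\mathbf 0\ \text{for all } t\in[T]\}$ is assumed
nonempty for every $T$. The network regret and cumulative constraint violation are
\begin{align}
\Reg(T)&=\frac1n\sum_i\ \sup_{y\in\mathcal X_T}\sum_{t=1}^T
\langle\nabla f_t(x_{i,t}),x_{i,t}-y\rangle, \label{eq:reg}\\
\CCV(T)&=\frac1n\sum_i\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|. \label{eq:ccv}
\end{align}
The constants in the following assumptions do not depend on $i$ or $t$.

\begin{assumption}
$\X$ is closed and convex, and $\|x\|\le R$ on $\X$.
\end{assumption}

\begin{assumption}
The (sub)gradients exist on $\X$ and satisfy $\|\nabla f_{i,t}(x)\|\le G_1$ and
$\|\nabla g_{i,t}(x)\|\le G_2$. The rows of $\nabla g_{i,t}(x)$ are subgradients of
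the components of $g_{i,t}$.
\end{assumption}

\begin{assumption}
Each $\nabla f_{i,t}$ is $L$-Lipschitz on $\X$.
\end{assumption}

\begin{assumption}
There are $w\in(0,1)$ and an integer $B\ge1$ such that, for every $t$:
(i) $[W_t]_{ij}\ge w$ when $i=j$ or $(j,i)\in\mathcal E_t$, and all other entries
vanish; (ii) every row and every column of $W_t$ sums to one;
(iii) the graph $([n],\mathcal E_t\cup\dots\cup\mathcal E_{t+B-1})$ is strongly
connected.
\end{assumption}

\begin{assumption}
For some $d\ge1$ and $C\ge0$, the compressor $\mathcal C:\mathbb R^p\to\mathbb R^p$
obeys $\E[\|\mathcal C(x)-x\|_d^2]\le C$ for all $x$. The expectation is over its
internal randomness, which is drawn afresh at each call.
\end{assumption}

\begin{assumption}[Slater's condition]
Some $x_s\in\X$ and $\varsigma_s>0$ satisfy $g_t(x_s)\le-\varsigma_s\mathbf 1$ for
all $t$.
\end{assumption}

\section{Distributed Online Primal--Dual Algorithm with Compressed Communication}
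\subsection{Algorithm Description}
Algorithm~1 of \cite{Zhang} uses positive sequences $\{\alpha_t\}$, $\{\gamma_t\}$ and
$\{s_t\}$. Starting from $\hat z_{i,0}=\mathbf 0$ and $z_{i,1}\in\X$, it computes, for
$t\ge1$ and $i\in[n]$,
\begin{subequations}\label{eq:alg}
\begin{align}
\hat z_{i,t}&=\Proj\big(\hat z_{i,t-1}
 +s_t\,\mathcal C((z_{i,t}-\hat z_{i,t-1})/s_t)\big), \label{eq:compress}\\
x_{i,t}&=\sum_j[W_t]_{ij}\hat z_{j,t}, \label{eq:mix}\\
v_{i,t+1}&=\gamma_t[g_{i,t}(x_{i,t})]_+,\\
\omega_{i,t+1}&=\nabla f_{i,t}(x_{i,t})+\nabla g_{i,t}(x_{i,t})^\top v_{i,t+1},\\
z_{i,t+1}&=\Proj(x_{i,t}-\alpha_t\omega_{i,t+1}). \label{eq:step}
\end{align}
\end{subequations}
Agent $i$ transmits the output of $\mathcal C$ in \eqref{eq:compress}. As in the
notation and proofs of \cite{Zhang}, $\hat z_{j,t}$ is a single vector, the same for
all agents that use it. Section~IV comments on this convention.

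\subsection{Performance Analysis}
The main result concerns polynomially decaying scaling parameters.

\begin{theorem}[{\cite[Theorem~1]{Zhang}}]\label{thm:main}
Let Assumptions 1--5 hold, and run \eqref{eq:alg} with
\[
\alpha_t=\alpha_0t^{-\theta_1},\qquad \gamma_t=\gamma_0/\alpha_t,\qquad
s_t=s_0t^{-\theta_2},
\]
where $\alpha_0,s_0>0$, $0<\gamma_0\le1/(4G_2^2)$, $0<\theta_1<1$ and
$\theta_2>\theta_1$. Then, for all $T\ge1$,
\begin{align}
\E[\Reg(T)]&=\begin{cases}
\bigO(T^{\max\{1-\theta_1,\,1+\theta_1-\theta_2\}}),&\theta_1<\theta_2<1,\\
\bigO(T^{\max\{1-\theta_1,\,\theta_1\}}),&\theta_2\ge1,
\end{cases}\label{eq:main1}\\
\E[\CCV(T)]&=\bigO(T^{1-\theta_1/2}). \label{eq:main2}
\end{align}
Under the additional Assumption 6,
\begin{equation}
\E[\CCV(T)]=\bigO(T^{1-\theta_1}). \label{eq:main3}
\end{equation}
\end{theorem}

\begin{remark}
The best comparator $y$ in \eqref{eq:reg} depends on the agent and on the sample path.
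The corresponding estimate in \cite[Lemma~7]{Zhang} bounds an expectation for a fixed
$y$ common to all agents. Our bound holds for all agents and all comparators on each
path, so it applies directly to \eqref{eq:reg}.
\end{remark}

The same proof covers geometrically decaying scaling parameters.

\begin{theorem}[{\cite[Theorem~2]{Zhang}}]\label{thm:geo}
Let Assumptions 1--5 hold, let $\alpha_0,s_0,\gamma_0$ be as above, and let
$\mu\in(0,1)$ and $\Psi_t=\mu+\dots+\mu^t$. Run \eqref{eq:alg} with
$\alpha_t=\alpha_0\sqrt{\Psi_t/t}$, $\gamma_t=\gamma_0/\alpha_t$ and $s_t=s_0\mu^t$.
Then $\E[\Reg(T)]=\bigO(\sqrt T)$ and $\E[\CCV(T)]=\bigO(T^{3/4})$. Under the
additional Assumption 6, $\E[\CCV(T)]=\bigO(\sqrt T)$.
\end{theorem}

\begin{remark}
Avoiding the mixing theorem also improves the consensus constant. In
\cite[Lemma~6]{Zhang}, the sum $\frac1n\sum_t\sum_{i,j}\|x_{i,t}-x_{j,t}\|$ is bounded
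in terms of $\sum_t\sum_i\|\hat z_{i,t+1}-x_{i,t}\|$ with a coefficient of order
$n^3B/w$. Lemma~\ref{lem:net} gives the coefficient $3n^2B/w$.
\end{remark}

\section{Illustrative Example}
On a time-varying graph a receiver can miss messages. The following example, which is
not used in the proofs, shows that Theorem~\ref{thm:main} requires the convention that
$\hat z_{j,t}$ is common to its users.

Take $n=2$, $\X=[0,1]$, $\mathcal C(x)=x$ and $g_{i,t}\equiv-1$. For odd $t$, let
$W_t=I$ and $f_{i,t}\equiv0$. For even $t$, let all entries of $W_t$ be $1/2$ and let
$f_{i,t}(x)=-x$. Assumptions 1--6 hold. Each agent's own estimate is exact, and
$z_{j,t+1}=z_{j,t}$ for odd $t$. Hence every message sent at an even iteration is zero.
If a receiver kept a private copy of $\hat z_{j,t}$ and updated it only on reception,
that copy would stay at $0$. We would then have $x_{i,t}\le1/2$ for even $t$, and
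regret at least $\lfloor T/2\rfloor/2$.

When common estimates cannot be maintained, one may replace $\hat z_{i,t-1}$ by
$\mathbf 0$ in both places in \eqref{eq:compress}. The compressor inputs may then be
of order $1/s_t$. Both theorems remain valid, because our proof uses
\eqref{eq:compress} only through $\hat z_{i,t}\in\X$ and the error bound
\eqref{eq:error} below.

\section{Conclusions}
We derived the regret and violation bounds of \cite{Zhang} from two telescoping
inequalities. The first of them uses nothing about losses, constraints or compressors.
It can therefore replace the mixing theorem in other analyses that use doubly
stochastic averaging and need only the accumulated disagreement.

\appendix

\noindent\emph{A. Useful Lemmas}

Let Assumptions 1--4 hold, let $\{\alpha_t\}$ be any positive nonincreasing sequence,
and let $\gamma_t=\gamma_0/\alpha_t$ with $0<\gamma_0\le1/(4G_2^2)$. Fix a sample
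path. For $t\ge1$, the points $z_{i,t}$, $\hat z_{i,t}$ and $x_{i,t}$ lie in $\X$.
Apply Jensen's inequality to \eqref{eq:mix} and sum over $i$. Since the columns of
$W_t$ sum to one,
\begin{equation}\label{eq:jensen}
\sum_i\varphi(x_{i,t})\le\sum_i\varphi(\hat z_{i,t})
\qquad\text{for every convex function }\varphi.
\end{equation}

The first lemma bounds the disagreement by the distance that the agents move between
averaging steps.

\begin{lemma}\label{lem:net}
Put $x_{i,0}=\mathbf 0$, $D_t=\max_{i,j}\|x_{i,t}-x_{j,t}\|$ and
$u_t=\sum_i\|\hat z_{i,t+1}-x_{i,t}\|$. Then
\[
\sum_{t=1}^TD_t\le\frac{3nB}{w}\sum_{t=0}^{T-1}u_t .
\]
\end{lemma}

\begin{proof}
At iteration $t\ge1$, draw a segment from $x_{i,t-1}$ to $\hat z_{i,t}$ for each $i$.
These segments have total length $u_{t-1}$. Also draw a segment from $\hat z_{k,t}$ to
$x_{i,t}$ whenever $[W_t]_{ik}>0$, and call the total length of these $\ell_t$.

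Consider the segments drawn at iterations $\max\{1,t-B+1\},\dots,t$. The diagonal
weights are positive, so the points of agent $i$ lie on a chain of these segments that
ends at $x_{i,t}$. The $n$ chains are connected to each other, through the origin if
$t\le B$ and by Assumption 4(iii) otherwise. By the triangle inequality along a simple
path, $D_t$ is at most the total length of these segments. Each iteration is counted
for at most $B$ values of $t$, so
\begin{equation}\label{eq:length}
\sum_{t=1}^TD_t\le B\sum_{t=1}^T(u_{t-1}+\ell_t).
\end{equation}

To bound $\ell_t$, let $\Phi_t=\sum_{i,j}\|x_{i,t}-x_{j,t}\|$. Then
\begin{align*}
\Phi_t+w\ell_t
&\le\sum_{i,j}\sum_k[W_t]_{jk}\|x_{i,t}-\hat z_{k,t}\|
=\sum_{i,k}\|x_{i,t}-\hat z_{k,t}\|\\
&\le\sum_{i,k}\|\hat z_{i,t}-\hat z_{k,t}\|
\le\Phi_{t-1}+2nu_{t-1}.
\end{align*}
In the first step, the inner sum is at least $\|x_{i,t}-x_{j,t}\|$ for $j\ne i$ by
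\eqref{eq:mix}, while the terms with $j=i$ add up to at least $w\ell_t$. The other
steps use the column sums, \eqref{eq:jensen}, and the triangle inequality, in that
order. Since $\Phi_0=0\le\Phi_T$, telescoping gives
$w\sum_{t=1}^T\ell_t\le2n\sum_{t=1}^Tu_{t-1}$. Insert this in \eqref{eq:length} and
use $1+2n/w\le3n/w$.
\end{proof}

Denote the local violations, their total, and the total compression error by
\[
h_{i,t}=[g_{i,t}(x_{i,t})]_+,\qquad H_t=\sum_i\|h_{i,t}\|,\qquad
e_t=\sum_i\|\hat z_{i,t+1}-z_{i,t+1}\|.
\]
The step in \eqref{eq:step} is
$\alpha_t\omega_{i,t+1}=\alpha_t\nabla f_{i,t}(x_{i,t})
+\gamma_0\nabla g_{i,t}(x_{i,t})^\top h_{i,t}$, and so
\begin{equation}\label{eq:size}
\|\alpha_t\omega_{i,t+1}\|\le G_1\alpha_t+\gamma_0G_2\|h_{i,t}\|.
\end{equation}

\begin{lemma}\label{lem:descent}
For $y\in\X$, put $V_t=\sum_i\|x_{i,t}-y\|^2$ and
$r_t=\sum_i\langle\nabla f_{i,t}(x_{i,t}),x_{i,t}-y\rangle$. If
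$g_t(y)\le-\varsigma\mathbf 1$ with $\varsigma\ge0$, then
\begin{equation}\label{eq:descent}
2\alpha_tr_t+\frac{\gamma_0}{n}H_t^2+2\gamma_0\varsigma H_t
\le V_t-V_{t+1}+2nG_1^2\alpha_t^2+4Re_t .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, and write $x=x_{i,t}$ and $h=h_{i,t}$. Since $g_{i,t}$ is convex and
$h\ge\mathbf 0$,
\[
h^\top\nabla g_{i,t}(x)(x-y)\ge h^\top\big(g_{i,t}(x)-g_{i,t}(y)\big)
\ge\|h\|^2+\varsigma\|h\|.
\]
By \eqref{eq:size} and $2\gamma_0G_2^2\le1$, we also have
$\|\alpha_t\omega_{i,t+1}\|^2\le2G_1^2\alpha_t^2+\gamma_0\|h\|^2$. Nonexpansiveness of
$\Proj$ and expansion of the square now give
\begin{align*}
\|z_{i,t+1}-y\|^2&\le\|x-y-\alpha_t\omega_{i,t+1}\|^2\\
&\le\|x-y\|^2-2\alpha_t\langle\nabla f_{i,t}(x),x-y\rangle
-\gamma_0\|h\|^2-2\gamma_0\varsigma\|h\|+2G_1^2\alpha_t^2 .
\end{align*}
Sum over $i$ and use $\sum_i\|h_{i,t}\|^2\ge H_t^2/n$. It remains to note that
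\[
V_{t+1}\le\sum_i\|\hat z_{i,t+1}-y\|^2\le\sum_i\|z_{i,t+1}-y\|^2+4Re_t,
\]
by \eqref{eq:jensen} and because $\|\cdot-y\|^2$ is $4R$-Lipschitz on $\X$.
\end{proof}

\medskip
\noindent\emph{B. Proof of Theorem~\ref{thm:main}}

Sums over $t$ now run over $[T]$. We write $a\lesssim b$ if $a\le cb$ for a constant
$c>0$ that is independent of $T$, the agent, the comparator and the sample path. Let
\[
S_T=1+\sum_t(\alpha_t+e_t).
\]
We have $u_0\le nR$. For $t\ge1$, nonexpansiveness gives
$\|z_{i,t+1}-x_{i,t}\|\le\|\alpha_t\omega_{i,t+1}\|$, so
$u_t\le e_t+nG_1\alpha_t+\gamma_0G_2H_t$ by \eqref{eq:size}. Lemma~\ref{lem:net}
therefore yields
\begin{equation}\label{eq:D}
\sum_tD_t\lesssim S_T+\sum_tH_t .
\end{equation}

(i) \emph{Regret.} Fix $i$ and $y\in\mathcal X_T$. By Assumptions 1--3, each function
$x\mapsto\langle\nabla f_{j,t}(x),x-y\rangle$ is $(G_1+2RL)$-Lipschitz on $\X$. Compare
its values at $x_{i,t}$ and $x_{j,t}$, sum over $j$ and $t$, and apply \eqref{eq:D}.
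For a constant $K\lesssim1$, we obtain
\begin{equation}\label{eq:local}
n\sum_t\langle\nabla f_t(x_{i,t}),x_{i,t}-y\rangle
\le\sum_t\big(r_t+n(G_1+2RL)D_t\big)
\le KS_T+\sum_t(r_t+KH_t).
\end{equation}
Divide \eqref{eq:descent}, with $\varsigma=0$, by $2\alpha_t$. Since
$KH_t\le\frac{\gamma_0H_t^2}{2n\alpha_t}+\frac{nK^2\alpha_t}{2\gamma_0}$, this gives
\[
r_t+KH_t\le\frac{V_t-V_{t+1}}{2\alpha_t}
+n\Big(G_1^2+\frac{K^2}{2\gamma_0}\Big)\alpha_t+\frac{2Re_t}{\alpha_t}.
\]
As $0\le V_t\le4nR^2$ and $1/\alpha_t$ is nondecreasing,
\[
\sum_t\frac{V_t-V_{t+1}}{\alpha_t}
\le\frac{V_1}{\alpha_1}+\sum_{t=2}^TV_t\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)
\le\frac{4nR^2}{\alpha_T}.
\]
The resulting bound on \eqref{eq:local} depends on neither $i$ nor $y$. Hence
\begin{equation}\label{eq:pathreg}
\Reg(T)\lesssim S_T+\frac1{\alpha_T}+\sum_t\frac{e_t}{\alpha_t}.
\end{equation}

(ii) \emph{Violation.} Convexity gives
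$g_{j,t}(x_{i,t})\le h_{j,t}+\nabla g_{j,t}(x_{i,t})(x_{i,t}-x_{j,t})$, and so
$\|[g_{j,t}(x_{i,t})]_+\|\le\|h_{j,t}\|+G_2D_t$. Summing over $j$ and $t$ and using
\eqref{eq:D},
\[
\CCV(T)\le\sum_t(H_t+nG_2D_t)\lesssim S_T+\sum_tH_t .
\]
Next, sum \eqref{eq:descent} over $t$. Since $|r_t|\le2nRG_1$, $V_1\le4nR^2$ and
$\alpha_t^2\le\alpha_1\alpha_t$,
\[
\sum_tH_t^2+\varsigma\sum_tH_t\lesssim S_T .
\]
With $y\in\mathcal X_T$ and $\varsigma=0$, the Cauchy--Schwarz inequality gives
$\sum_tH_t\lesssim\sqrt{TS_T}$. Under Assumption 6, the choice $y=x_s$ and
$\varsigma=\varsigma_s$ gives $\sum_tH_t\lesssim S_T$. Thus
\begin{equation}\label{eq:pathccv}
\CCV(T)\lesssim S_T+\sqrt{TS_T},\qquad\text{and under Assumption 6,}\quad
\CCV(T)\lesssim S_T .
\end{equation}

(iii) \emph{Expectations.} Put $q=(z_{i,t}-\hat z_{i,t-1})/s_t$. Since
$z_{i,t}=\Proj(\hat z_{i,t-1}+s_tq)$, \eqref{eq:compress} and nonexpansiveness give
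\[
\|\hat z_{i,t}-z_{i,t}\|\le s_t\|\mathcal C(q)-q\|
\le\sqrt p\,s_t\|\mathcal C(q)-q\|_d .
\]
Assumption 5, applied conditionally on $q$, and Jensen's inequality then show that
\begin{equation}\label{eq:error}
\E[e_t]\le n\sqrt{pC}\,s_{t+1}.
\end{equation}
Let $\theta=\min\{\theta_2,1\}$. Then $\E[e_t]\lesssim t^{-\theta}$ and
$0<\theta-\theta_1<1$. Since $\sum_tt^{-a}\le T^{1-a}/(1-a)$ for $0<a<1$,
\[
\E[S_T]\lesssim T^{1-\theta_1},\qquad
\frac1{\alpha_T}+\sum_t\frac{\E[e_t]}{\alpha_t}
\lesssim T^{\theta_1}+T^{1+\theta_1-\theta}\lesssim T^{1+\theta_1-\theta}.
\]
Taking expectations in \eqref{eq:pathreg} proves \eqref{eq:main1}. Taking expectations
in \eqref{eq:pathccv}, with $\E[\sqrt{S_T}]\le\sqrt{\E[S_T]}$, proves \eqref{eq:main2}
and \eqref{eq:main3}.\hfill$\square$

\medskip
\noindent\emph{C. Proof of Theorem~\ref{thm:geo}}

The ratio $\Psi_t/t$ is the running average of a decreasing sequence, so
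$\{\alpha_t\}$ is nonincreasing and \eqref{eq:pathreg}--\eqref{eq:error} hold. Since
$\mu\le\Psi_t\le\mu/(1-\mu)$, the stepsize lies between two positive multiples of
$t^{-1/2}$. Also $s_t=\bigO(1/t)$. Step (iii) therefore applies with $\theta_1=1/2$
and $\theta=1$.\hfill$\square$

\end{document}
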